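# Optimal Regeneration Rates for the Gibbs Sampler in Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regenerative simulation cuts a Markov chain into iid tours, and the standard errors it supplies are useful only if the tours are short. We study the shortest mean tour length that any regeneration scheme can achieve for systematic-scan Gibbs samplers on binary vectors. For pairwise models with weak interactions and bounded fields, its logarithm is comparable to the trace norm of the upper triangular interaction matrix, with constants free of the dimension. We then consider the variable selection sampler that Tan, Doss and Hobert use for importance sampling, with $q$ predictors, $m$ observations and fixed hyperparameters. For orthogonal predictors with $q$ proportional to $m$, under a condition limiting the signal strength and a nondegeneracy condition, the shortest mean tour length is $q^{\beta/\pi+o(1)}$, where $\beta\in(0,1)$ is explicit. For independent Gaussian predictors, weak or absent signals, and $m\gg q\log^6q$, its logarithm has exact order $(q^3/m)^{1/2}$. In the latter setting, when $q^2\log^3q\ll m\ll q^3$, one sweep from any starting point gives an asymptotically exact posterior draw, yet the mean tour length of every regeneration scheme diverges.

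*Key words and phrases:* Gibbs sampler, minorization condition, regenerative simulation, trace norm, variable selection.

## 1 Introduction

Consider a Markov chain on a finite set, with positive transition probabilities $k(x,y)$ and invariant distribution $P$. (We reserve $\pi$ for the number $3.14\ldots$.) A *minorization* consists of a function $s\ge0$ and a probability distribution $Q$ such that

$$k(x,y)\ge s(x)Q(y)\qquad\text{for all }x,y.\tag{1.1}$$

It allows the path of the chain to be cut into iid tours of mean length $1/E_Ps$ (Nummelin, 1984; Mykland et al., 1995). We call $E_Ps$ its *rate*, and define the *optimal regeneration rate* by

$$r=\max\{E_Ps:\ (s,Q)\text{ satisfies (1.1)}\}.$$

Equivalently, $r$ is the largest total mass of a product measure lying below $P(x)k(x,y)$.

Tan, Doss and Hobert (2015), hereafter TDH, use iid tours to obtain standard errors for importance sampling with multiple chains. Their main application runs the Gibbs sampler of Smith and Kohn (1996) for variable selection. They construct (1.1) by the distinguished point technique, anchored at the most probable model, and they caution that useful minorizations are hard to find in high dimensions. This raises the question of how much a better construction could gain.

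We answer the question for two kinds of design, with fixed hyperparameters and under the regularity conditions of Section 3. Let $q$ be the number of predictors and $m$ the sample size.

For orthogonal predictors with $q$ proportional to $m$, the gain can be exponential. We show that $r=q^{-\beta/\pi+o(1)}$ for an explicit $\beta<1$, so tours of mean length $O(q^{0.32})$ are available. Under a further nondegeneracy condition, anchoring at the most probable model gives tours of mean length at least $e^{cq}$.

For independent Gaussian predictors and $m\gg q\log^6q$, only the constant in the exponent can be improved: $\log(1/r)$ has order $(q^3/m)^{1/2}$, and a constant function $s$ already attains this order. For example, take $m=q^{2.2}$ and a response that is pure noise. The sampler is then asymptotically exact after one sweep, but every scheme needs at least $\exp(cq^{0.4})$ sweeps per tour on average.

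Several authors have studied the quality of minorizations. Andradóttir et al. (1994) show how to choose $Q$ so as to shorten the tours of a finite chain. Gilks et al. (1998) prove that regeneration rates decay exponentially with the dimension in a class of random walk Metropolis problems. Qin and Hobert (2021) show that one-step minorizations must give poor convergence bounds for high-dimensional Gaussian autoregressions and Langevin algorithms. The examples of Roberts and Rosenthal (2001) and Kendall and Montana (2002) show that transition laws may overlap in pairs without having a useful common component. Roy et al. (2018) respond to the practical difficulty by replacing the tours of TDH with batch means.

To our knowledge, matching bounds on $r$ have not previously been given for the samplers considered here. Comparing transition laws in pairs cannot give our bounds, since in the example above all the transition laws are asymptotically equal in total variation. Instead we integrate the logarithm of (1.1) against an unfavorable coupling, a device that appears in the work of Yu and Tan (2020) on exact common information. The main task is to construct such a coupling for every possible $(s,Q)$.

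Section 2 develops the method and applies it to pairwise models. Section 3 treats variable selection, and Section 4 discusses the scope of the results. The longer proofs are in the Appendix.

## 2 A Trace-Norm Law for the Regeneration Rate

We write $|u|$ for the Euclidean norm and $\mathrm{KL}$ for relative entropy. The operator, Frobenius and trace norms of a matrix are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, the last being the sum of the singular values. Also, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The positive constants $c$ and $C$ may change from line to line.

### 2.1 The Optimal Rate and the Distinguished Point Technique

We first check that $r$ limits all methods based on iid tours. This is a quantitative form of the familiar link between regeneration and minorization (Nummelin, 1984, Chap. 4). Suppose the path is cut into iid tours of finite mean length $\tau$. The cuts may use auxiliary randomness and need not be stopping times. Let $\mu$ and $\nu$ be the laws of the last and first states of a tour. Transitions from $x$ to $y$ across a cut have long-run frequency $\mu(x)\nu(y)/\tau$. This cannot exceed $P(x)k(x,y)$, so $\tau\ge1/r$.

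The distinguished point technique (Mykland et al., 1995) selects a state $x^*$ and a set $D$, and takes

$$Q(y)\propto k(x^*,y)I_D(y),\qquad s(x)=k(x^*,D)\min_{y\in D}\frac{k(x,y)}{k(x^*,y)}.\tag{2.1}$$

Denote its rate by $r(x^*,D)$. To compare this with $r$, let $(s,Q)$ now be optimal, and choose $x^*$ with $s(x^*)\ge r$. On the support of $Q$, put $u(y)=k(x^*,y)/Q(y)$ and $D_t=\{y:u(y)\le t\}$. For $y\in D_t$ we have $k(x,y)/k(x^*,y)\ge s(x)/t$, so $r(x^*,D_t)\ge r\,k(x^*,D_t)/t$. Since $u\ge r$ and $E_Qu\le1$,

$$\int_r^2\frac{k(x^*,D_t)}{t}\,\frac{dt}{t}=E_Q(1-u/2)_+\ge\frac12 .$$

The measure $dt/t$ has mass $\log(2/r)$ on $[r,2]$, and we obtain the following.

**Proposition 1** *Every decomposition of the chain into iid tours has mean tour length at least $1/r$. Moreover,*

$$\frac{r}{2\log(2/r)}\le\max_{x^*,D}\,r(x^*,D)\le r .$$

### 2.2 A Bound That Applies to Every Minorization

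From now on the state space is $\{0,1\}^q$. Let $P_0$ be a product of Bernoulli laws with means $p_j\in(0,1)$, and write $\bar x=x-p$. For a $q\times q$ matrix $A$, define

$$\Gamma_A(\mu,\nu)=\max E\bigl[-(Y-EY)^\top A(X-EX)\bigr],$$

where the maximum is over couplings of $X\sim\mu$ and $Y\sim\nu$. Put $\Gamma(A)=\Gamma_A(P_0,P_0)$.

Suppose that $P(x)k(x,y)\ge e^{-\ell}\mu(x)\nu(y)$ for two probability distributions $\mu$ and $\nu$. Summing over either variable gives $\mu,\nu\le e^\ell P$. Suppose also that, on the support of $\mu\otimes\nu$,

$$\log k(x,y)=f_1(x)+f_2(y)+\bar y^\top A\bar x-\rho(x,y).\tag{2.2}$$

The function $\log\{P(x)k(x,y)/(\mu(x)\nu(y))\}$ has mean at most $0$ under $\mu\otimes\nu$, by Jensen's inequality. It has mean at least $-\ell$ under the coupling that attains $\Gamma_A(\mu,\nu)$. When we subtract the two means, functions of a single variable cancel. Therefore

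$$\ell\ge\Gamma_A(\mu,\nu)-E_{\mu\otimes\nu}\,\rho+\min\rho,\tag{2.3}$$

with the minimum taken over the support of $\mu\otimes\nu$.

The next two lemmas, proved in the Appendix, remove the unknown $\mu$ and $\nu$ from the leading term and relate it to the trace norm.

**Lemma 1** *If $\mathrm{KL}(\mu\|P_0)\le L$ and $\mathrm{KL}(\nu\|P_0)\le L$, then $\Gamma_A(\mu,\nu)\ge\Gamma(A)-3\|A\|_FL^{1/2}$.*

**Lemma 2** *Let $H$ be diagonal with entries $\varphi(\Phi^{-1}(p_j))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. If $A\ne0$, then*

$$\frac{\|HAH\|_*^2}{2\|A\|_*}\le\Gamma(A)\le\frac{\|A\|_*}{4}.$$

**Proposition 2** *Let $\mathcal G\subset\{0,1\}^q$ and $L\ge0$. Suppose that $P\le e^LP_0$ on $\mathcal G$, and that (2.2) holds on $\mathcal G\times\mathcal G$ with $|\rho|\le\epsilon$. Then*

$$r\le2P(\mathcal G^c)+\exp\bigl\{-\Gamma(A)+3\|A\|_F(\Gamma(A)+L)^{1/2}+2\epsilon\bigr\}.$$

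To prove this, restrict an optimal product measure $P(x)s(x)Q(y)$ to $\mathcal G\times\mathcal G$. It loses mass at most $2P(\mathcal G^c)$. If anything remains, write it as $e^{-\ell}\mu\otimes\nu$. The claim is immediate when $\ell\ge\Gamma(A)$. Otherwise both relative entropies are at most $\Gamma(A)+L$, and the claim follows from (2.3) and Lemma 1.

### 2.3 Gibbs Samplers for Pairwise Models

One step of the systematic-scan Gibbs sampler updates coordinates $1,\dots,q$ in order. In a move from $x$ to $y$, write the conditional log odds used at coordinate $i$ as $\operatorname{logit}p_i+\Delta_i$. Then

$$\log\frac{k(x,y)}{P_0(y)}=\sum_i\bigl\{\bar y_i\Delta_i-\Lambda_i(\Delta_i)\bigr\},\qquad\Lambda_i(u)=\log E_{P_0}e^{u\bar X_i}.\tag{2.4}$$

Each $\Lambda_i$ is $1$-Lipschitz, and $0\le\Lambda_i(u)\le u^2/8$ by Hoeffding's lemma.

Any positive distribution with pairwise interactions can be written as

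$$P(x)\propto P_0(x)\exp(\bar x^\top A\bar x),\qquad A\text{ strictly upper triangular},\tag{2.5}$$

by taking $p$ to be a solution of the mean-field equations.

**Theorem 1** *For every $b\in(0,1/2]$ there is a $c_b>0$, not depending on $q$, with the following property. If (2.5) holds with all $p_j\in[b,1-b]$ and $\|A\|\le c_b$, then the systematic-scan Gibbs sampler satisfies*

$$c_b\|A\|_*\le\log(1/r)\le\|A\|_* .$$

**Remark 1** *It matters that $A$ is triangular. If every pair has interaction $\theta/q$, for a small fixed $\theta>0$, then $A+A^\top$ has bounded trace norm, whereas $\|A\|_*$ grows like $(\theta/\pi)\log q$. The same effect produces the exponent in Theorem 2.*

## 3 Regeneration in Bayesian Variable Selection

We use the model in Section 4.1 of TDH. Each of the $q$ predictors is included independently with probability $w\in(0,1)$, and the included coefficients have Zellner's $g$-prior. Both $w$ and $g>0$ are fixed. By their equation (4.5), the posterior probability of a model $\gamma\in\{0,1\}^q$ is

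$$P(\gamma)\propto\lambda^{q_\gamma}(1-\kappa R_\gamma^2)^{-M},\qquad M=\frac{m-1}2,\quad\kappa=\frac g{1+g},\quad\lambda=\frac{w}{(1-w)\sqrt{1+g}}.\tag{3.1}$$

Here $q_\gamma$ is the size of the model and $R_\gamma^2$ is its coefficient of determination. The Smith–Kohn chain is the systematic-scan Gibbs sampler for (3.1). Let $z_j$ be $\sqrt{m-1}$ times the sample correlation between the response and predictor $j$. All limits are taken as $q\to\infty$.

### 3.1 The Case Where the Predictors Are Orthogonal

Suppose that the centered predictors are orthogonal, and put $a_j=\kappa z_j^2/2$. We consider a sequence of data sets satisfying the following conditions.

1. $q/M\to\alpha>0$.
2. $\max_ja_j=O(\log q)$, and the empirical distribution of the $a_j$'s converges, weakly and in second moment, to the law of a variable $a$ with $0<Ea^2<\infty$.
3. The function $F(t)=1+\log t-t+\alpha E\log(1+\lambda e^{ta})$ has a unique maximizer $t_\infty$ on $[1,1+g]$, and $F''(t_\infty)<0$.

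Condition 3 excludes a phase transition. It holds whenever $\alpha(1+g)^2Ea^2<4$, since then $F''<0$ throughout the interval. Define

$$p(a,t)=\frac{\lambda e^{ta}}{1+\lambda e^{ta}},\qquad\beta=\alpha t_\infty^2\,E\bigl[a^2p(a,t_\infty)\{1-p(a,t_\infty)\}\bigr].$$

Because $\beta=1+t_\infty^2F''(t_\infty)$, we have $0<\beta<1$.

**Theorem 2** *Suppose that the centered predictors are orthogonal and that conditions 1–3 hold. Then the Smith–Kohn chain has*

$$r=q^{-\beta/\pi+o(1)} .$$

*Suppose in addition that the law of $a$ has no atoms and that*

$$E\bigl[a\,I\{p(a,t_\infty)>1/2\}\bigr]\ne E\bigl[a\,p(a,t_\infty)\bigr].\tag{3.2}$$

*Then there is a $c>0$ such that, for large $q$, $r(\gamma^*,D)\le e^{-cq}$ for every most probable model $\gamma^*$ and every set $D$ containing it.*

Condition (3.2) rules out a single equation, and for atomless $a$ it is automatic when $\lambda\ge1$. For a concrete case, take a Gaussian noise response, $m=2q+1$, $g=1$ and $w=.6$. Then $a\sim\chi_1^2/4$, and all the hypotheses hold almost surely.

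**Remark 2** *The second assertion covers the guideline of TDH, in which $D$ collects the most probable models. By Proposition 1, some other choice of distinguished point and set attains the optimal exponent. The proof of the theorem also constructs an optimal-exponent minorization directly, in (A.7).*

### 3.2 The Case Where the Predictors Are Random

Now let the entries of the design matrix be iid standard normal. The response may depend on the design. We assume that, for some constant $B$, with probability tending to one,

$$\max_jz_j^2\le B\log q,\qquad|z|^2\le Bq,\qquad\#\{j:1/B\le|z_j|\le B\}\ge q/B.\tag{3.3}$$

This holds with $B=4$ for any nonconstant response that is independent of the predictors. In that case the $z_j$'s are iid, sub-Gaussian with variance proxy one, and asymptotically standard normal.

**Theorem 3** *Suppose that the design has iid standard normal entries, that (3.3) holds, and that $m/(q\log^6q)\to\infty$. There are constants $c,C>0$, depending only on $(w,g,B)$, such that with probability tending to one the Smith–Kohn chain satisfies*

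$$c\,(q^3/m)^{1/2}\le\log(1/r)\le C\,(q^3/m)^{1/2}$$

*and*

$$\max_x\|k(x,\cdot)-P\|_{\mathrm{TV}}\le C\,(q^2\log^3q/m)^{1/2}.\tag{3.4}$$

Under these hypotheses, tours of bounded mean length exist exactly when $m$ is at least of order $q^3$. Mixing in a single sweep already occurs when $m\gg q^2\log^3q$.

## 4 Discussion

Our lower bounds on tour length concern iid tours of the given chain, which is the structure that the variance estimators of TDH use. They do not apply to batch means, or to a thinned chain.

In fact thinning can remove the obstruction in principle. The time reversal $k^*$ of the Smith–Kohn chain is the reversed scan, so it also satisfies (3.4). Writing $\eta$ for the right side of (3.4), and using $uv\ge\min(u,1)+\min(v,1)-1$ for $u,v\ge0$, we get

$$\frac{k^2(x,y)}{P(y)}=\sum_\gamma P(\gamma)\,\frac{k(x,\gamma)}{P(\gamma)}\,\frac{k^*(y,\gamma)}{P(\gamma)}\ge1-2\eta .$$

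So in the setting of Theorem 3, with $q^2\log^3q\ll m\ll q^3$, the optimal rate tends to zero for one sweep and to one for two sweeps. The usual rule for identifying the two-sweep regenerations, however, requires $k^2(x,y)$, which is a sum over $2^q$ models.

We have not identified the limiting constant in Theorem 3, and we have not treated strong signals or random designs with $m$ proportional to $q$.

## Appendix

We use three elementary facts. First, let $B$ be positive semidefinite with $\|B\|\le1$, and let $G$ be an independent standard normal vector. By Hoeffding's lemma,

$$E_{P_0}e^{\bar X^\top B\bar X}=Ee^{\sqrt2\,G^\top B^{1/2}\bar X}\le Ee^{G^\top BG/4}\le e^{\operatorname{tr}B/2}.$$

The entropy inequality $E_\mu f\le\mathrm{KL}(\mu\|P_0)+\log E_{P_0}e^f$ then gives, for every positive semidefinite $B$,

$$E_\mu\bar X^\top B\bar X\le\|B\|\,\mathrm{KL}(\mu\|P_0)+\operatorname{tr}B/2.\tag{A.1}$$

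Second, the singular value decomposition shows that

$$2|v^\top Au|\le u^\top(A^\top A)^{1/2}u+v^\top(AA^\top)^{1/2}v.\tag{A.2}$$

Third, put $\mathbf e(u)=\exp(2\pi\sqrt{-1}\,u)$ and $\omega_n(\theta)=\sum_{l=1}^n\mathbf e(-l\theta)$. For $|j-i|\le n$,

$$I\{i<j\}=\int_0^1\omega_n(\theta)\,\mathbf e((j-i)\theta)\,d\theta,\qquad\int_0^1|\omega_n|\le C\log(2n).\tag{A.3}$$

This is a standard route to the logarithmic bound on triangular truncation (Kwapień and Pełczyński, 1970).

**Proof of Lemma 1** We begin with the coupling behind Marton's (1996) transport inequality. Draw $X'\sim P_0$, and construct $X\sim\mu$ one coordinate at a time. Let $m_j$ be the conditional probability under $\mu$ that coordinate $j$ is $1$, given $X_1,\dots,X_{j-1}$. Obtain $X_j$ by flipping $X_j'$ with probability

$$f_j=(1-X_j')\frac{(m_j-p_j)_+}{1-p_j}+X_j'\frac{(p_j-m_j)_+}{p_j}.$$

The Bernoulli relative entropy $\mathrm{kl}(u,p_j)$ has second derivative $1/\{u(1-u)\}$ in $u$. Hence

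$$E(f_j^2\mid X_1,\dots,X_{j-1})=\frac{(m_j-p_j)_+^2}{1-p_j}+\frac{(p_j-m_j)_+^2}{p_j}\le2\,\mathrm{kl}(m_j,p_j).$$

Jensen's inequality and the chain rule give $E|E(X\mid X')-X'|^2\le2\,\mathrm{KL}(\mu\|P_0)$.

Take a coupling $(X',Y)$ attaining $\Gamma_A(P_0,\nu)$, and generate $X$ from $X'$ as above, conditionally independently of $Y$. The Cauchy–Schwarz inequality yields

$$\Gamma_A(\mu,\nu)\ge\Gamma_A(P_0,\nu)-\bigl\{2\,\mathrm{KL}(\mu\|P_0)\operatorname{tr}(A^\top\operatorname{Cov}(\nu)A)\bigr\}^{1/2}.\tag{A.4}$$

This holds for all $\mu$ and $\nu$, and there is a symmetric inequality for the second argument.

The covariance $\Sigma$ of $\nu$ may have large eigenvalues. We remove them by conditioning on a noisy observation, following Eldan (2020) and El Alaoui and Montanari (2022). Let $\Pi$ project onto the eigenvectors of $\Sigma$ whose eigenvalues exceed $1$. By (A.1),

$$\operatorname{tr}(\Pi\Sigma)\le L+\operatorname{tr}\Pi/2\le L+\operatorname{tr}(\Pi\Sigma)/2,$$

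so $\operatorname{tr}(\Pi\Sigma)\le2L$. Let $\zeta=\Pi(Y+G)$, with $G$ an independent standard normal vector, and let $\nu_\zeta$ be the law of $Y$ given $\zeta$. The mutual information of $Y$ and $\zeta$ is at most $\operatorname{tr}(\Pi\Sigma)/2\le L$. Thus

$$E\,\mathrm{KL}(\nu_\zeta\|P_0)\le2L,\qquad E\operatorname{Cov}(\nu_\zeta)\preceq\operatorname{Cov}(Y-\zeta)=(I-\Pi)\Sigma(I-\Pi)+\Pi\preceq I .$$

The map $\nu\mapsto\Gamma_A(\mu,\nu)=\max E[-Y^\top A(X-E_\mu X)]$ is concave, because couplings can be mixed. Applying (A.4) and then its symmetric version, with $\operatorname{Cov}(P_0)\preceq I/4$, we get

$$\Gamma_A(\mu,\nu)\ge E\,\Gamma_A(\mu,\nu_\zeta)\ge E\,\Gamma_A(P_0,\nu_\zeta)-\sqrt{2L}\,\|A\|_F\ge\Gamma(A)-(1+\sqrt2)\sqrt L\,\|A\|_F.\qquad\square$$

**Proof of Lemma 2** Under any coupling, $\|E\bar Y\bar X^\top\|\le1/4$, which gives the upper bound.

For the lower bound we round Gaussian vectors, as in proofs of Grothendieck's inequality (see Alon and Naor, 2006). Choose an orthogonal $O$ with $-\langle HAH,O\rangle=\|HAH\|_*$, and put $\theta=\|HAH\|_*/\|A\|_*\le1/4$. Let $G$ and $G'$ be jointly Gaussian standard normal vectors with $EG'G^\top=\theta O$. Set $X_j=I\{G_j\le\Phi^{-1}(p_j)\}$, and define $Y$ from $G'$ in the same way.

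Let the diagonal matrix $H_n$ contain the $n$th coefficients of these indicators in the orthonormal Hermite basis. Then $H_1=-H$ and $\|H_n\|\le1/2$ for $n\ge1$. Mehler's formula gives

$$E\bar Y\bar X^\top=\sum_{n\ge1}\theta^nH_nO^{\circ n}H_n,$$

where $O^{\circ n}$ is the entrywise power. It is a submatrix of $O^{\otimes n}$, so its norm is at most $1$. Therefore

$$\Gamma(A)\ge\theta\|HAH\|_*-\frac{\theta^2\|A\|_*}{4(1-\theta)}\ge\frac{\|HAH\|_*^2}{2\|A\|_*}.\qquad\square$$

**Proof of Theorem 1** We may assume that $0<\|A\|\le1/2$. In (2.4) we have $\Delta=A^\top\bar y+A\bar x$. So (2.2) holds with $f_1=0$, $f_2(y)=\log P_0(y)+\bar y^\top A\bar y$, and

$$0\le\rho(x,y)\le(|A\bar x|^2+|A^\top\bar y|^2)/4 .$$

The variable $(A^\top\bar X)_i$ depends only on $X_1,\dots,X_{i-1}$. Successive applications of Hoeffding's lemma therefore give $E_{P_0}\exp(4\bar X^\top A\bar X-2|A^\top\bar X|^2)\le1$. By the Cauchy–Schwarz inequality and the bound preceding (A.1),

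$$E_{P_0}e^{2\bar X^\top A\bar X}\le\bigl(E_{P_0}e^{2|A^\top\bar X|^2}\bigr)^{1/2}\le e^{\|A\|_F^2/2}.$$

Since $E_{P_0}\bar X^\top A\bar X=0$, the normalizing constant $Z$ in (2.5) satisfies $0\le\log Z\le\|A\|_F^2/4$.

Let $\ell=\log(1/r)$, and let $e^{-\ell}\mu\otimes\nu$ be an optimal product measure. The entropy inequality gives

$$\mathrm{KL}(\mu\|P_0)\le\ell+E_\mu\bar X^\top A\bar X\le\ell+\tfrac12\mathrm{KL}(\mu\|P_0)+\tfrac14\|A\|_F^2 .$$

The same holds for $\nu$, so both relative entropies are at most $L=2\ell+\|A\|_F^2/2$. By (A.1), $E_{\mu\otimes\nu}\rho\le\|A\|^2L/2+\|A\|_F^2/4$. Now (2.3) and Lemmas 1 and 2 imply that

$$\tfrac12\varphi(\Phi^{-1}(b))^4\|A\|_*\le\Gamma(A)\le C(\ell+\|A\|_F^2)$$

for an absolute constant $C$. As $\|A\|_F^2\le\|A\|\,\|A\|_*$, the lower bound on $\ell$ follows when $c_b$ is small enough.

In the other direction, (A.2) gives $P(x)k(x,y)\ge Z^{-1}P_0(x)P_0(y)e^{h_A(x)+h_{A^\top}(y)}$, where

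$$h_A(x)=\bar x^\top A\bar x-\tfrac12\bar x^\top(A^\top A)^{1/2}\bar x-\tfrac14|A\bar x|^2 .$$

Bounding the mass of this product measure by Jensen's inequality, we obtain $\ell\le\frac14\|A\|_*+\frac38\|A\|_F^2\le\|A\|_*$. $\square$

**Proof of Theorem 2** *Step 1: Localizing the posterior.* Put $S(x)=\sum_ja_jx_j$. By orthogonality, $\kappa R_x^2=S(x)/M$. Hence $\sum_ja_j\le\kappa M$, and $t(x)=\{1-S(x)/M\}^{-1}$ lies in $[1,1+g]$. Let $P^t$ be the product law with means $p(a_j,t)$, and let

$$F_q(t)=1+\log t-t+M^{-1}\sum_j\log(1+\lambda e^{ta_j}).$$

By conditions 1 and 2, $F_q$ and its first two derivatives converge uniformly on $[1,1+g]$ to those of $F$. We have $F'(t)=1/t-1+\alpha E[a\,p(a,t)]$ and $\alpha Ea\le\kappa$, so $F'(1)>0>F'(1+g)$. For large $q$, condition 3 therefore implies that $F_q$ has an interior maximizer $t_q\to t_\infty$, with

$$F_q(t_q)-F_q(t)\ge c(t-t_q)^2\qquad\text{on }[1,1+g].$$

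Take $P_0=P^{t_q}$, and define

$$c_j=t_qa_j/\sqrt M,\qquad v_j=c_j^2p_j(1-p_j),\qquad W(x)=\sum_jc_j\bar x_j .$$

Then $\max_jc_j=O(q^{-1/2}\log q)$, $\sum_jc_j^2=O(1)$ and $\sum_jv_j\to\beta$. The equation $F_q'(t_q)=0$ gives $t_q/t(x)=1-W(x)/\sqrt M$. Substitution in (3.1) yields the two identities

$$P(x)=Z^{-1}e^{\Psi(W(x))}P_0(x)=Z^{-1}e^{-M\{F_q(t_q)-F_q(t(x))\}}P^{t(x)}(x),\tag{A.5}$$

where $\Psi(u)=-M\log(1-u/\sqrt M)-\sqrt M\,u\ge0$ and $Z=E_{P_0}e^{\Psi(W)}\ge1$.

Since $|\partial_t\log P^t(x)|\le M$, a grid of mesh $1/M$ shows that $\sum_x\max_tP^t(x)=O(q)$. Also $M(t(x)-t_q)^2\ge W(x)^2$. The second identity now gives $P(|W|>u)\le Cqe^{-cu^2}$. Fix $C_0$ so that this is at most $1/q$ at $u_0=C_0\sqrt{\log q}$.

For $|u|\le u_0$ we have $\Psi(u)=u^2/2+o(1)$. For fixed $\beta'\in(\beta,1)$ and large $q$, Bernstein's inequality gives $P_0(|W|>u)\le2e^{-u^2/(2\beta')}$ when $0\le u\le u_0$. Hence

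$$(1-1/q)Z\le E_{P_0}\bigl[e^{\Psi(W)};\,|W|\le u_0\bigr]=O(1),$$

and so $P\ge cP_0$ everywhere.

Let $\mathcal G$ be the set of $x$ such that $|W(x)|\le u_0$ and, for every interval $J$ of indices,

$$\Bigl|\sum_{j\in J}c_j\bar x_j\Bigr|\le\Bigl(\sum_{j\in J}c_j^2\Bigr)^{1/2}\log q .$$

By Hoeffding's inequality, the second requirement fails with $P_0$-probability at most $2q^2e^{-2\log^2q}$. On $\{|W|\le u_0\}$ we have $P\le e^LP_0$ with $L=O(\log q)$. Consequently both $P(\mathcal G^c)$ and $P_0(\mathcal G^c)$ are $O(1/q)$.

*Step 2: Expanding the kernel.* All estimates in this step are uniform over $x,y\in\mathcal G$. Put

$$u_i=\sum_{j<i}c_j\bar y_j+\sum_{j>i}c_j\bar x_j=O(\log q),\qquad i=1,\dots,q.$$

We have $\Psi'(u)=u+\chi(u)$, where $\chi(u)=u^2/(\sqrt M-u)$. For $u=O(\log q)$, both $|\chi|$ and $|\chi'|$ are at most $q^{-1/2+o(1)}$. In (2.4),

$$\Delta_i=\Psi(u_i+c_i(1-p_i))-\Psi(u_i-c_ip_i)=c_i\{u_i+\chi(u_i)+O(c_i)\}.$$

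Since $\Lambda_i(u)=p_i(1-p_i)u^2/2+O(|u|^3)$, we get $\sum_i\Lambda_i(\Delta_i)=\frac12\sum_iv_iu_i^2+o(1)$.

We claim that $\sum_ic_i\bar y_i\chi(u_i)=o(1)$. Divide the indices into $O(\sqrt q)$ intervals of length at most $\lceil\sqrt q\,\rceil$. On each interval, the oscillation of $u_i$ and the absolute value of $\sum c_i\bar y_i$ are at most $q^{-1/4+o(1)}$. Replace $\chi(u_i)$ by its value at the start of the interval. As $\sum_ic_i=O(\sqrt q)$, the total error is at most $q^{-1/4+o(1)}$. The resulting sum has $O(\sqrt q)$ terms, each at most $q^{-3/4+o(1)}$ in absolute value. This proves the claim.

Write $\tilde x_j=\bar x_j/\sqrt{p_j(1-p_j)}$ and $U_{ij}=\sqrt{v_iv_j}\,I\{i<j\}$. We have shown that

$$\log\frac{k(x,y)}{P_0(y)}=\tilde y^\top(U^\top\tilde y+U\tilde x)-\tfrac12|U^\top\tilde y+U\tilde x|^2+O(1).\tag{A.6}$$

Thus (2.2) holds on $\mathcal G\times\mathcal G$ with $\rho=O(1)$ and $\bar y^\top A\bar x=\tilde y^\top(U-U^2)\tilde x$. Explicitly,

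$$A_{ij}=c_ic_j\Bigl(1-\sum_{i<l<j}v_l\Bigr)I\{i<j\}.$$

In particular $\|A\|_F=O(1)$. Also $\|U^2\|_*\le\|U\|_F^2=O(1)$.

*Step 3: Computing the trace norm.* Let $d=\lfloor q/\log^3q\rfloor$, so that $\max_jc_j^2=o(1/d)$. Divide the indices into $d$ consecutive blocks whose totals $V_b=\sum_{j\in b}v_j$ are $(1+o(1))\beta/d$, uniformly in $b$. Write $U=U'+U''$, where $U''$ retains the entries whose two indices lie in the same block.

If block $b$ has $n_b$ indices, (A.3) writes its part of $U''$ as an integral of rank-one matrices, with total trace norm at most $CV_b\log(2n_b)$. By concavity of the logarithm, $\|U''\|_*=O(\log\log q)$.

Put $\sigma_b(x)=V_b^{-1/2}\sum_{j\in b}c_j\bar x_j$ and $T_{bb'}=\sqrt{V_bV_{b'}}\,I\{b<b'\}$. The $\sigma_b$'s are orthonormal linear forms in $\tilde x$, and $\tilde y^\top U'\tilde x=\sigma(y)^\top T\sigma(x)$. Hence $\|U'\|_*=\|T\|_*$.

The strictly upper triangular $d\times d$ matrix of ones has nonzero singular values

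$$\Bigl\{2\sin\frac{(2j-1)\pi}{4d-2}\Bigr\}^{-1},\qquad j=1,\dots,d-1.$$

(Their squares are the familiar eigenvalues of the matrix $(\min(i,j))_{i,j<d}$.) Their sum is $(d/\pi)\log d+O(d)$. Therefore both $\|T\|_*$ and $\|U\|_*$ equal $(\beta/\pi+o(1))\log q$.

*Step 4: The upper bound on $r$.* Under $P_0$, the $\sigma_b$'s are independent standardized sums of uniformly negligible terms. The Lindeberg theorem and equality of variances show that their quadratic Wasserstein distances to $\mathcal N(0,1)$ are all at most some $\eta\to0$. Coupling the blocks independently gives $X\sim P_0$ and $G\sim\mathcal N(0,I_d)$ with $\operatorname{Cov}(\sigma(X)-G)\preceq\eta^2I$.

Choose an orthogonal $O$ with $-\langle T,O\rangle=\|T\|_*$. Draw $Y$ so that $(Y,OG)$ has the same law as $(X,G)$. Then

$$\|E\sigma(Y)\sigma(X)^\top-O\|\le2\eta.$$

Every coupling of $P_0$ with itself has $\|E\tilde Y\tilde X^\top\|\le1$. It follows that

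$$(1-2\eta)\|T\|_*-\|U''\|_*-\|U^2\|_*\le\Gamma(A)\le\|U\|_*+\|U^2\|_* .$$

Thus $\Gamma(A)=(\beta/\pi+o(1))\log q$, and Proposition 2 gives $r\le O(1/q)+q^{-\beta/\pi+o(1)}$.

*Step 5: A matching minorization.* Put $\phi_U(x)=\frac12\tilde x^\top(U^\top U)^{1/2}\tilde x+|U\tilde x|^2$. Note that

$$2\tilde y^\top U^\top\tilde y=W(y)^2-\sum_jc_j^2\bar y_j^2\ge-C.$$

So (A.2) and (A.6) give, for all $x$ and $y$,

$$k(x,y)\ge c\,\bigl\{I_{\mathcal G}(x)e^{-\phi_U(x)}\bigr\}\bigl\{I_{\mathcal G}(y)e^{-\phi_{U^\top}(y)}P_0(y)\bigr\}.\tag{A.7}$$

Both $\phi_U$ and $\phi_{U^\top}$ are nonnegative, with $P_0$-mean $\|U\|_*/2+O(1)$. Using $P\ge cP_0$, and Jensen's inequality under $P_0(\cdot\mid\mathcal G)$, we find that the rate of (A.7) is at least $c\,e^{-\|U\|_*}=q^{-\beta/\pi+o(1)}$.

*Step 6: The most probable model.* If $\gamma^*\in D$, then (2.1) and invariance give

$$r(\gamma^*,D)\le\sum_xP(x)\frac{k(x,\gamma^*)}{k(\gamma^*,\gamma^*)}=\frac{P(\gamma^*)}{k(\gamma^*,\gamma^*)}.$$

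By the mean value theorem, the conditional log odds of coordinate $i$ at $\gamma^*$ equal $\log\lambda+a_i\tau_i$, where $\tau_i=t(\gamma^*)+O(a_i/M)$. Since $\sum_ia_i^2/M=O(1)$, we have $k(\gamma^*,\gamma^*)\ge cP^{t(\gamma^*)}(\gamma^*)$. Then (A.5) gives

$$r(\gamma^*,D)\le Ce^{-cM(t(\gamma^*)-t_q)^2}.$$

It remains to rule out $t(\gamma^*)\to t_\infty$ along a subsequence. Along such a subsequence,

$$S(\gamma^*)/M\to1-1/t_\infty=\alpha E[a\,p(a,t_\infty)].$$

On the other hand, no single flip increases $P(\gamma^*)$. So $\gamma_i^*$ is $1$ when $\log\lambda+a_i\tau_i>0$, and is $0$ when this quantity is negative. As $\tau_i\to t_\infty$ uniformly and $a$ has no atoms,

$$S(\gamma^*)/M\to\alpha E[a\,I\{p(a,t_\infty)>1/2\}].$$

The two limits contradict (3.2). $\square$

**Proof of Theorem 3** Put $\delta=(q/m)^{1/2}$, so that $\delta\log^3q\to0$.

*Step 1: The design.* The centered and normalized predictors $\xi_1,\dots,\xi_q$ are iid uniform on the unit sphere of a space of dimension $m-1$. Write their Gram matrix as $I+\Omega$, and let $\Omega^+$ be the strictly upper triangular part of $\Omega$.

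The singular values of an $(m-1)\times q$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt{m-1}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Thm II.13). The column norms then lie in the same range, so $\|\Omega\|\to0$ in probability.

For fixed unit vectors $u$ and $v$,

$$u^\top\Omega^+v=\sum_jv_j\,\xi_j^\top\sum_{i<j}u_i\xi_i .$$

Replace each inner sum by zero if its squared length exceeds $2$. This changes nothing when $\|\Omega\|\le1$. Since $Ee^{b^\top\xi_j}\le e^{|b|^2/(2(m-1))}$, successive conditioning shows that the modified sum exceeds $t$ with probability at most $e^{-(m-1)t^2/4}$. A union bound over two $1/4$-nets, each of size at most $9^q$, gives $\|\Omega^+\|\le C\delta$ with probability tending to one.

The variables $\sqrt m\,\Omega_{ij}$, $i<j$, are pairwise independent and asymptotically standard normal. By Chebyshev's inequality, with probability tending to one, at most a fraction $1/(4B^2)$ of them have absolute value below $1/(4B^2)$. By (3.3), the set $J=\{j:1/B\le|z_j|\le B\}$ contains at least a fraction $1/(2B^2)$ of all pairs. We may therefore work on an event on which (3.3) holds and

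$$\|\Omega\|\le2\|\Omega^+\|\le C\delta,\qquad\|\Omega^+_{JJ}\|_F^2\ge c\delta^2q.\tag{A.8}$$

*Step 2: Expanding the kernel.* Fix any $x$ and $y$. When coordinate $i$ is updated, the other included predictors form the model $\gamma=(y_1,\dots,y_{i-1},0,x_{i+1},\dots,x_q)$. Let $D_i=\operatorname{diag}(\gamma)$. Adding predictor $i$ increases $(m-1)R_\gamma^2$ by $(z_i-e_i)^2/(1-f_i)$, where

$$e_i=\Omega_{i\gamma}(I+\Omega_{\gamma\gamma})^{-1}z_\gamma=\sum_{n\ge1}(-1)^{n-1}[(\Omega D_i)^nz]_i$$

and $f_i=\Omega_{i\gamma}(I+\Omega_{\gamma\gamma})^{-1}\Omega_{\gamma i}=O(\delta^2)$. Every model has $R^2\le2|z|^2/(m-1)=O(\delta^2)$. Take $\operatorname{logit}p_i=\log\lambda+\kappa z_i^2/2$. Then (3.1) gives

$$\Delta_i=-\kappa z_ie_i+O(e_i^2+\delta^2z_i^2).\tag{A.9}$$

To bound the vector $e$ we must allow for the dependence of $D_i$ on $i$. By (A.3), $D_i=\int_0^1\mathbf e(-i\theta)D(\theta)\,d\theta$, where $D(\theta)$ is diagonal with entries

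$$\mathbf e(j\theta)\bigl\{x_j\omega_q(\theta)+y_j\omega_q(-\theta)\bigr\}.$$

In particular $\int_0^1\|D(\theta)\|\,d\theta\le C\log q$, and

$$[(\Omega D_i)^nz]_i=\int_{[0,1]^n}\mathbf e\bigl(-i(\theta_1+\dots+\theta_n)\bigr)\,[\Omega D(\theta_1)\cdots\Omega D(\theta_n)z]_i\,d\theta .$$

By Minkowski's inequality, the vector with these entries has norm at most $(C\delta\log q)^n|z|$. If $e^{(1)}$ denotes the term with $n=1$, we conclude that

$$|e|\le C\delta\sqrt q\log q,\qquad|e-e^{(1)}|\le C\delta^2\sqrt q\log^2q .$$

Define $A_{ij}=-\kappa z_iz_j\Omega^+_{ij}$, so that $-\kappa z_ie_i^{(1)}=(A^\top y+Ax)_i$. By (A.9) and the Cauchy–Schwarz inequality,

$$\sum_i|\Delta_i-(A^\top y+Ax)_i|\le C\delta^2q\log^2q.$$

The bounds on $\Lambda_i$ give $\Lambda_i(\Delta_i)\le C(z_i^2e_i^2+e_i^2+\delta^2z_i^2)$. Inserting these estimates in (2.4), we obtain, for all $x$ and $y$,

$$\Bigl|\log\frac{k(x,y)}{P_0(y)}-\bar y^\top(A^\top y+Ax)\Bigr|\le\epsilon:=C\delta^2q\log^3q=o(\delta q).\tag{A.10}$$

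*Step 3: Mixing and minorization.* Because $A$ has zero diagonal, $\bar y^\top(A^\top y+Ax)$ has mean zero when $y\sim P_0$. Hence $\mathrm{KL}(P_0\|k(x,\cdot))\le\epsilon$. By Pinsker's inequality, every $k(x,\cdot)$ is within $(\epsilon/2)^{1/2}$ of $P_0$ in total variation. So is $P$, which is a mixture of these laws. This proves (3.4).

Next, $|\bar y^\top(A^\top y+Ax)|\le2\|\Omega^+\||z|^2$. Thus $e^{-L}P_0\le k(x,\cdot)\le e^LP_0$ with $L=C\delta q$. The first inequality is a minorization with constant $s$, and gives $r\ge e^{-L}$. The second gives $P\le e^LP_0$.

*Step 4: The upper bound on $r$.* From (3.3) and (A.8),

$$\|A\|_*\le\|\Omega^+\||z|^2\le C\delta q,\qquad\|A\|_F\le\|\Omega^+\||z|\max_j|z_j|\le C\delta\sqrt{q\log q}.$$

For $j\in J$, the numbers $|z_j|H_{jj}$ are bounded away from zero. Therefore

$$\|HAH\|_*\ge c\|\Omega^+_{JJ}\|_*\ge c\,\frac{\|\Omega^+_{JJ}\|_F^2}{\|\Omega^+\|}\ge c\delta q .$$

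Lemma 2 now gives $c\delta q\le\Gamma(A)\le C\delta q$. By (A.10), Proposition 2 applies with $\mathcal G=\{0,1\}^q$, and yields

$$\log(1/r)\ge c\delta q-C\delta q(\delta\log q)^{1/2}-2\epsilon=(c-o(1))\,\delta q .$$

Since $\delta q=(q^3/m)^{1/2}$, the proof is complete. $\square$
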